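# The Price of Amortizing Lazy Maps: Data-Independent versus Data-Adapted Subspaces in Bayesian Inversion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lazy map updates the prior only in a low-dimensional subspace. Amortized methods such as LazyDINO [Cao et al., arXiv:2411.12726] fix this subspace before seeing the data, whereas the original lazy map chooses it anew for each observation. We bound the number of extra latent dimensions that amortization costs. The setting is a Gaussian prior of any dimension, $d$ observations with Gaussian noise of size $\sigma\le1$, and a squared Hellinger-type error averaged over the data.

For every parameter-to-observable map that is analytic on an open set of full prior measure, one fixed subspace of dimension $Cr\log^d(e/\sigma)$ is as accurate, up to $\varepsilon$, as the best data-adapted subspaces of dimension $r$. The constant depends on the prior, the map and $\varepsilon$, but not on $r$ or $\sigma$. The factor $\log^d(e/\sigma)$ becomes $\sigma^{-d/s}$ for $C^s$ maps of locally constant rank, and $\sigma^{-d}$ for arbitrary maps. None of these exponents can be lowered. Without the rank condition, amortization can increase the latent dimension exponentially even for a $C^\infty$ map.

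We also prove two converses to the eigenvalue-tail bound for the derivative-informed subspace. At fixed noise, for maps with all moments and Gaussian Sobolev norms finite, this subspace attains the best convergence exponent of any data-adapted lazy approximation. For polynomial maps of fixed degree, it matches the best adapted error up to a constant, at a dimension polynomial in $r$, $d$ and the expected information gain.

**Keywords:** Bayesian inverse problem, amortized inference, lazy map, dimension reduction, ridge function, derivative-informed subspace

## 1. Introduction

Consider a parameter $m$ with Gaussian prior $\mu$, observed through a parameter-to-observable (PtO) map $\mathcal G$:
$$y=\mathcal G(m)+\sigma\eta,\qquad \eta\sim\mathcal N(0,\mathrm{Id}_d).$$
The parameter may be a function, and evaluating $\mathcal G$ may require solving a nonlinear partial differential equation (PDE). When the posterior $\mu^y$ is needed for many values of $y$, as much work as possible should be done before the data arrive. This paper studies what is lost when that work includes the choice of the latent space.

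### 1.1. Adapted and amortized lazy maps

A lazy map [2] is a transport map that acts nonlinearly on a finite-dimensional subspace $V$ and leaves the complementary coordinates unchanged. In [2], $V$ is computed from the posterior at hand. We call such subspaces *adapted*.

LazyDINO [1] uses one subspace for all $y$, so that a single ridge surrogate of $\mathcal G$ serves every inversion. It takes the *derivative-informed subspace*, spanned by the leading eigenvectors of
$$\mathcal H_A=\sigma^{-2}\,\mathbb E_{m\sim\mu}\big[D_H\mathcal G(m)^*D_H\mathcal G(m)\big].$$
Here $D_H$ is the derivative along the Cameron–Martin space. Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $\mathcal H_A$. By [1, Theorem 3.1], the optimal ridge surrogate on the first $k$ eigenvectors has expected forward Kullback–Leibler (KL) error at most $\sum_{j>k}\lambda_j$.

This upper bound leaves two questions open.

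1. If each posterior is nearly lazy in its own $r$-dimensional subspace, how large must a common subspace be?
2. Does a large eigenvalue tail obstruct every lazy map, including adapted ones?

For linear $\mathcal G$, one subspace of dimension $d$ is exact for all data. For nonlinear $\mathcal G$, there can be about $\sigma^{-d}$ nearly disjoint posteriors, and each could use its own directions.

### 1.2. The price of amortization

We call the ratio of amortized to adapted dimension, at equal accuracy up to a fixed tolerance, the *price of amortization*. Accuracy is measured by the data-averaged Hellinger-type error of Section 2. The contributions are as follows.

**(C1) Any rule for choosing adapted subspaces can be amortized.** Run the rule on $N$ simulated data sets and add the resulting subspaces to a fixed finite-dimensional one. The sum performs as well on new data as the rule itself, up to the tolerance (Theorem 3.1). The required $N$ does not depend on the rule or its rank. Table 1 gives its dependence on the noise.

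**(C2) The exponents are optimal** (Theorem 3.3). In the examples, adapted subspaces have error near zero while every fixed subspace below the stated size has nearly maximal error.

| PtO map | Price is at most | Some map in the class has price at least |
|---|---|---|
| Borel | $C\sigma^{-d}$ | $c\,\sigma^{-d}/\log^2(1/\sigma)$, with a $C^\infty$ map |
| $C^s$ with locally constant rank | $C\sigma^{-d/s}$ | $c\,\sigma^{-d/s'}$, for any given $s'>s$ |
| Analytic | $C\log^d(e/\sigma)$ | $c\log^d(1/\sigma)$ |
| Polynomial | $C$ | – |

*Table 1. Regularity in the two middle rows is required on an open set of full prior measure. Constants depend on the prior, the map and the tolerance.*

**(C3) The eigenvalue tail also bounds the error from below.** At fixed noise, for maps with all moments and Gaussian Sobolev norms finite, the tail has the same decay exponent as the best adapted error (Theorem 4.1). For polynomial maps we prove a nonasymptotic converse whose constant depends only on the degree (Theorem 4.2).

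### 1.3. Related works

#### 1.3.1. Adapted subspaces

Optimal low-rank approximations for linear Gaussian problems are identified in [3]. Likelihood-informed subspaces for nonlinear problems were introduced in [4], with KL bounds in [5] and Hellinger bounds in [6]. Dimensional logarithmic Sobolev inequalities give refined bounds [10]. The formula for the best Hellinger approximation on a given subspace, used in Proposition 2.1, is known [6, 9].

#### 1.3.2. Data-independent subspaces

The closest earlier work is that of Cui and Zahm [7], who introduced data-free subspaces and bounded their error on average over the data. Extensions appear in [8, 9], and the corresponding ridge approximation bounds in [11, 12]. These results control the error of a fixed subspace through gradient information. We know of no earlier bound, for general nonlinear maps, on the best amortized error in terms of the best adapted error.

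#### 1.3.3. Techniques

Pooling local bases is a familiar device in parametric model reduction [13] and in [4]. We analyze it by symmetrization and Vapnik–Chervonenkis (VC) theory [14]. Theorem 4.1 uses Richter–Tchakaloff cubature [15].

The proof of Theorem 4.2 borrows three ideas: iterated Poincaré inequalities [16], control of a data-dependent choice by mutual information [17], and the truncated whitening behind ridge leverage scores [18]. Our $C^\infty$ example is a smoothed Gaussian relative of the address function of Boolean complexity [19].

### 1.4. Notation

We write $|\cdot|$ for the Euclidean norm and $\varphi_\sigma$ for the density of $\mathcal N(0,\sigma^2\mathrm{Id}_d)$. The constants $c,C>0$ may change from line to line. A map on an open subset of a Banach space is *analytic* if it extends, near each point, to a bounded holomorphic map on a ball of the complexification.

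### 1.5. Outline of the paper

Section 2 defines the adapted and amortized errors. Section 3 gives the price of amortization as the noise decreases. Section 4 treats the derivative-informed subspace, and Section 5 concludes. The main proofs are in the appendices.

## 2. Lazy posterior approximation with adapted and amortized subspaces

### 2.1. Nonlinear Bayesian inverse problems

**Assumption 2.1 (Prior).** The prior $\mu$ is a centered Gaussian measure on a separable Banach space $\mathscr M$, whose Cameron–Martin space $H$ is dense in $\mathscr M$.

**Assumption 2.2 (Data).** The map $\mathcal G:\mathscr M\to\mathbb R^d$ is Borel, $0<\sigma\le1$, and $\eta$ is independent of $m$.

Density of $H$ can always be arranged by shrinking $\mathscr M$. A general noise covariance can be absorbed into $\mathcal G$. The likelihood, the data density and the posterior density relative to the prior are
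$$L(m,y)=\varphi_\sigma(y-\mathcal G(m)),\qquad \gamma(y)=\mathbb E_\mu L(m,y),\qquad f_y=L(\cdot,y)/\gamma(y).$$

For a finite-dimensional $V\subset H$, let $P_V$ be the measurable extension of the $H$-orthogonal projection onto $V$. Under $\mu$, the variables $P_Vm$ and $m-P_Vm$ are independent [20]. Let $L^2_V\subset L^2(\mu)$ consist of the functions of $P_Vm$.

A probability measure is *$V$-lazy* if it has a density with respect to $\mu$ that is a function of $P_Vm$. Lazy maps on $V$ produce such measures. A composition of lazy maps is lazy on the sum of their subspaces, so our results also cover compositions.

### 2.2. The error of a subspace rule

We measure error by
$$\mathsf D(\nu,\nu')=1-\Big(\int\sqrt{d\nu\,d\nu'}\Big)^2\in[0,1].$$
This lies between the squared Hellinger distance $1-\int\sqrt{d\nu\,d\nu'}$ and twice that quantity. By Jensen's inequality, $\mathsf D$ is at most the KL divergence in either direction. Lower bounds on $\mathsf D$ therefore apply to the reverse KL objective used to train lazy maps.

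Let $\ell^y(V)$ be the minimum of $\mathsf D(\mu^y,\nu)$ over $V$-lazy $\nu$. Enlarging $V$ cannot increase it. A *rule of rank $r$* is a Borel map $V_\bullet:y\mapsto V_y$ with $\dim V_y\le r$, and its error is
$$\mathcal E(V_\bullet)=\mathbb E_{y\sim\gamma}\,\ell^y(V_y).$$
A fixed subspace is a constant rule. The best adapted and amortized errors are
$$A_r=\inf_{V_\bullet\text{ of rank }r}\mathcal E(V_\bullet),\qquad B_k=\inf_{\dim V\le k}\mathcal E(V).$$

**Proposition 2.1.**

(i) *For any rule, $\mathcal E(V_\bullet)^{1/2}$ is the distance in $L^2(\mu\otimes dy)$ from $\sqrt L$ to the space of functions $u$ with $u(\cdot,y)\in L^2_{V_y}$ for almost every $y$.*

(ii) *Fix $V$. Let $m,\tilde m\sim\mu$ be independent and put $m'=P_Vm+\tilde m-P_V\tilde m$. Then*
$$1-\ell^y(V)=\frac{\mathbb E\sqrt{L(m,y)L(m',y)}}{\gamma(y)},\qquad 1-\mathcal E(V)=\mathbb E\exp\Big(-\frac{|\mathcal G(m)-\mathcal G(m')|^2}{8\sigma^2}\Big).\tag{1}$$

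(iii) *There is a function $\widetilde{\mathcal G}$ of $P_Vm$, with posteriors $\tilde\mu^y$, such that*
$$\mathbb E_\mu\min\{1,\sigma^{-2}|\mathcal G-\widetilde{\mathcal G}|^2\}\le9\,\mathcal E(V),\qquad \mathbb E_{y\sim\gamma}\mathsf D(\mu^y,\tilde\mu^y)\le2\,\mathcal E(V).$$

*Proof.* Let $v=\mathbb E[\sqrt{f_y}\mid P_Vm]$. For a $V$-lazy density $g$ we have $\mathbb E\sqrt{f_yg}=\mathbb E[v\sqrt g]\le\|v\|_2$, with equality when $\sqrt g\propto v$. Hence
$$\ell^y(V)=1-\|v\|_2^2=\operatorname{dist}(\sqrt{f_y},L^2_V)^2.$$
Multiplying by $\gamma(y)$ and integrating gives (i).

Given $P_Vm$, the points $m$ and $m'$ are independent and identically distributed. This gives the first formula in (1). The second follows from $\int\sqrt{\varphi_\sigma(y-a)\varphi_\sigma(y-b)}\,dy=e^{-|a-b|^2/8\sigma^2}$.

For (iii), fix $\tilde m$ so that $\widetilde{\mathcal G}(m)=\mathcal G(m')$ satisfies $\mathbb E\,e^{-|\mathcal G-\widetilde{\mathcal G}|^2/8\sigma^2}\ge1-\mathcal E(V)$. The first claim follows from $\min\{1,t\}\le9(1-e^{-t/8})$. The same expectation equals $\int\sqrt{\gamma\tilde\gamma}\,(1-\mathsf D(\mu^y,\tilde\mu^y))^{1/2}dy$, where $\tilde\gamma$ is the data density of $\widetilde{\mathcal G}$. Cauchy–Schwarz gives $1-\mathbb E_\gamma\mathsf D\ge(1-\mathcal E(V))^2$. ∎

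Conditional expectation given $P_Vm$ depends strongly continuously on $V$. So $\ell^y(V)$ is continuous in $V$, and suprema of losses over subspaces can be taken over a countable family.

If $\mathcal G\in H^1_\mu$, then (1) and the subspace Poincaré inequality [11, 12] show that the derivative-informed subspace $V_k^{\rm DI}$ satisfies
$$A_k\le B_k\le\mathcal E(V^{\rm DI}_k)\le\tfrac14\sum_{j>k}\lambda_j.\tag{2}$$
Sections 3 and 4 reverse these inequalities.

## 3. Amortizing an arbitrary subspace rule

### 3.1. Error analysis for pooled subspaces

We distinguish four classes of PtO maps, each with a factor $\Pi(\sigma)$. Below, $O\subset\mathscr M$ is an open set with $\mu(O)=1$, and $\rho\le d$ is the maximal rank of $D\mathcal G$ on $O$.

- **(M)** $\mathcal G$ is Borel, and $\Pi(\sigma)=\sigma^{-d}$.
- **(S$_s$)** $\mathcal G$ is $C^s$ on $O$ for an integer $s\ge1$, the rank of $D\mathcal G$ is locally constant on $O$, and $\Pi(\sigma)=\sigma^{-\rho/s}$.
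- **(A)** $\mathcal G$ is analytic on $O$, and $\Pi(\sigma)=\log^\rho(e/\sigma)$.
- **(P)** $\mathcal G$ is a continuous polynomial, and $\Pi(\sigma)=1$.

**Theorem 3.1 (Price of amortization).** *Let $\mathcal G$ belong to one of these classes and let $\varepsilon\in(0,1)$. There are a finite-dimensional $W\subset H$ and a constant $C$, depending only on $\mu$, $\mathcal G$, its class and $\varepsilon$, with the following property. For every $\sigma\in(0,1]$, every rule $V_\bullet$ and every $N\ge C\,\Pi(\sigma)$, the subspace*
$$\widehat V=W+V_{y_1}+\dots+V_{y_N},\qquad y_1,\dots,y_N\overset{\rm i.i.d.}{\sim}\gamma,$$
*satisfies $\mathbb E\,\mathcal E(\widehat V)\le\mathcal E(V_\bullet)+\varepsilon$. In particular, after enlarging $C$,*
$$B_k\le A_r+\varepsilon\qquad\text{for all }r\ge1\text{ and }k\ge C\,r\,\Pi(\sigma).$$

The proof is in Appendix A. It treats $V$ as a hypothesis and $\ell^y(V)$ as its loss on the example $y$. On each $y_i$, the pooled subspace is at least as good as the rule, so it suffices to show that it generalizes.

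Counting parameters cannot show this, because $\widehat V$ has dimension up to $\dim W+Nr$ in a possibly infinite-dimensional space. Instead, we integrate (1) along slices of dimension at most $\rho$ that cross the level sets of $\mathcal G$. For every $V\supset W$, the function $y\mapsto1-\ell^y(V)$ is then approximately a mixture of functions built from $\rho$-variate restrictions of $\mathcal G$. The subspace affects only the mixing measure.

Proposition 2.1(iii) turns the theorem into a statement about the PtO map itself.

**Corollary 3.2 (Lazy posteriors force a ridge structure).** *In the setting of Theorem 3.1, for every $r\ge1$ and $\sigma\in(0,1]$ there is a function $\widetilde{\mathcal G}$ of at most $Cr\,\Pi(\sigma)$ linear features of $m$ such that*
$$\mathbb E_\mu\min\{1,\sigma^{-2}|\mathcal G-\widetilde{\mathcal G}|^2\}\le9(A_r+\varepsilon),\qquad\mathbb E_{y\sim\gamma}\mathsf D(\mu^y,\tilde\mu^y)\le2(A_r+\varepsilon).$$

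For analytic models, then, whenever adapted lazy maps are accurate, so is some reduced basis surrogate whose input dimension is larger by a polylogarithmic factor. If the amortized dimension must grow like a power of $1/\sigma$, adaptation cannot lower that power at any strictly smaller error level.

**Remark 1 (A PDE model).** The first example of [1] is $-\nabla\cdot(e^m\nabla u)+u^3=0$ on a square, with mixed boundary conditions and local integrals of $u$ as observations. Take any centered Gaussian prior with continuous samples. The residual is analytic in $(m,u)\in C(\overline\Omega)\times H^1(\Omega)$, and its linearization $-\nabla\cdot e^m\nabla+3u^2$ is coercive. The implicit function theorem puts $\mathcal G$ in class (A). Repeated differentiation of the equation bounds the $j$th derivative of $\mathcal G$ by $C_je^{C_j\|m\|_\infty}$. By Fernique's theorem, the hypotheses of Theorem 4.1 hold as well.

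### 3.2. Optimality of the exponents

**Theorem 3.3 (Lower bounds on the price).** *Let $d\ge1$ and $\varepsilon\in(0,1)$. In each case below there are a Gaussian prior, a map $\mathcal G$ and constants $c,C$ such that the conclusion holds for all sufficiently small $\sigma$.*

(a) *$\mathcal G$ is in class (A), $A_{d+1}\le\varepsilon$, and $B_k\ge1-\varepsilon$ for $k\le c\log^d(1/\sigma)$.*

(b) *Given an integer $s\ge1$ and a real $s'>s$: $\mathcal G$ is in class (S$_s$), $A_{d+1}\le\varepsilon$, and $B_k\ge1-\varepsilon$ for $k\le c\,\sigma^{-d/s'}$.*

(c) *$\mathcal G$ is $C^\infty$ on $\mathscr M$ with bounded derivatives of every order, $A_r\le\varepsilon$ for some $r\le C\log(1/\sigma)$, and $B_k\ge1-\varepsilon$ for $k\le c\,\sigma^{-d}/\log(1/\sigma)$.*

The proof is in Appendix B. In (a) and (b), the observation is the position of a sensor displaced by an unknown field. Each posterior concerns the field at one location, while a fixed subspace must resolve it almost everywhere. These two maps are regular outside a closed null set. Part (c) shows that the rank condition in (S$_s$) cannot be removed.

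## 4. Optimality of the derivative-informed subspace

### 4.1. Convergence rates at fixed noise

The *decay exponent* of a bounded nonnegative sequence $(a_k)$ is $\sup\{\alpha\ge0:a_k=O(k^{-\alpha})\}$.

**Theorem 4.1 (Adaptation does not improve the exponent).** *Fix $\sigma$ and suppose that $|\mathcal G|$ has finite moments of all orders.*

(a) *For every $b>0$ there is $C$ such that $\sqrt{B_{Nr}}\le\sqrt{A_r}+CN^{-b}$ for all $N,r\ge1$. Hence $(A_k)$ and $(B_k)$ have the same decay exponent.*

(b) *If also $\mathcal G\in H^s_\mu$ for every $s$, then $\big(\sum_{j>k}\lambda_j\big)_k$ has this exponent too.*

The proof is in Appendix C. The tail bounds the expected forward KL error of the derivative-informed subspace from above, and $A_k$ bounds that of every lazy approximation from below. So in case (b), this subspace also has the optimal exponent in forward KL.

### 4.2. A nonasymptotic converse for polynomial maps

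Let $I=\mathbb E_{y\sim\gamma}\mathrm{KL}(\mu^y\|\mu)$ be the expected information gain. The Gaussian maximum entropy bound and the Poincaré inequality give $I\le\frac d2\log(1+\operatorname{Tr}\mathcal H_A/d)$.

**Theorem 4.2 (Converse to the eigenvalue-tail bound).** *For each $p\ge2$ there is $C_p$ with the following property. Let $\mathscr M$ have any finite dimension and let $\mathcal G$ be a polynomial of degree at most $p$. If*
$$k\ge C_p\,d\,(1+I)^{p-2}(r+1+I),$$
*then*
$$\mathcal E(V_k^{\rm DI})\le\min\Big\{1,\sum_{j>k}\lambda_j\Big\}\le C_pA_r.$$

The constant does not depend on the parameter dimension, the noise, the coefficients or $d$. For quadratic maps, a dimension of order $d(r+I)$ suffices. The next result shows that the order of $k$ is necessary when the information gain is at most of order $\min\{r,d\}$.

**Proposition 4.3.** *For $p\ge2$ and $\varepsilon>0$ there is $C$ with the following property. For all integers $a\ge1$ and $d,r\ge4pa$, some polynomial map of degree $p$ with $d$ outputs satisfies $I\le Ca$ and $A_r<\varepsilon B_k$ for all $k\le d\,r\,a^{p-2}/8$.*

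Both proofs are in Appendix D.

## 5. Conclusion

The cost of fixing the latent subspace in advance is controlled by the complexity of the PtO map along slices of dimension at most $d$. It is polylogarithmic in the noise level for analytic maps, and it can be exponential in the adapted dimension for smooth maps with degenerate Jacobians. For the maps of Section 4, the eigenvalue tail used by LazyDINO also limits what any adapted lazy map can achieve.

The results have three limitations.

1. The constants in Theorems 3.1 and 4.1 are not explicit and may grow quickly with $d$.
2. Theorem 3.1 controls the amortized error in $\mathsf D$, not in KL, and concerns the pooled subspace rather than the derivative-informed one.
3. We bound latent dimensions, and do not address the cost of training the surrogate or the transport map.

## Appendix A. Proof of Theorem 3.1

We use two standard facts.

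**(F1)** If $\nu$ is a finite Borel measure on $\mathbb R^n$, then $\inf_{0<t\le1}t^{-n}\nu(B(x,t))>0$ for $\nu$-almost every $x$. Indeed, by the Besicovitch covering theorem, the points of a bounded set where the infimum is below $c$ have measure $O(c)$.

**(F2)** Let $\mathscr A$ consist of the sets $\{\psi\le0\}$, with $\psi$ in a linear space of dimension $D\ge1$. For points $x_i$, real weights $\omega_i$ and independent uniform signs $\epsilon_i$,
$$\mathbb E\sup_{S\in\mathscr A}\Big|\sum_i\epsilon_i\omega_i\mathbf 1_S(x_i)\Big|\le C\sqrt D\,\Big(\sum_i\omega_i^2\Big)^{1/2},$$
with $C$ absolute. The class has VC dimension at most $D$, so this follows from the uniform covering bound and chaining [14, Theorem 2.6.4 and Corollary 2.2.8].

Put $\delta=\varepsilon/5$. Choose $R$ with $\mathbb P(|\eta|>R)\le\delta^2/2$, and put $\delta'=\delta e^{-R^2/4}$.

### A.1. Slices across the level sets

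**Lemma A.1.** *The following objects can be chosen independently of $\sigma$:*

- *a compact set $K$ with $\mu(K^c)\le\delta^2/2$, and a Borel partition $E_1,\dots,E_J$ of $K$;*
- *finite-dimensional subspaces $W_j\subset H$ with continuous projections $P_j=P_{W_j}$;*
- *closed cubes $Q_j\subset W_j$ containing $P_jE_j$.*

*Let $\pi_j$ be the standard Gaussian measure on $W_j$, and define*
$$\Gamma_j=\{(m,y):m\in E_j,\ |y-\mathcal G(m)|\le R\sigma\},\qquad Z_j=\{z\in\ker P_j:(Q_j+z)\cap K\ne\emptyset\}.$$
*For each $\sigma$ there are $\Lambda,D\ge1$ with $\Lambda D\le C\,\Pi(\sigma)$ such that the following hold.*

(a) *For all $z\in\ker P_j$ and all $y$,*
$$\Lambda_j(z,y):=\frac1{\gamma(y)}\int\mathbf 1_{\Gamma_j}(w+z,y)\,L(w+z,y)\,\pi_j(dw)\le\Lambda.$$

(b) *There is a linear space $\mathscr S_j$ of functions on $Q_j$, containing the constants, whose pairwise products span a space of dimension at most $D$. For each $z\in Z_j$, some $q\in\mathscr S_j^d$ satisfies $\sup_{w\in Q_j}|\mathcal G(w+z)-q(w)|\le\delta'\sigma$.*

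*Proof.* If $|y-\mathcal G(m)|\le R\sigma$, then
$$\gamma(y)\ge c\,\sigma^{-d}\,\mu\{\bar m:|\mathcal G(\bar m)-\mathcal G(m)|\le\sigma\}.\tag{3}$$

*Class (M).* Apply (F1) to the law of $\mathcal G$. By inner regularity, choose $K$ so that the measure in (3) is at least $c\sigma^d$ for all $m\in K$ and $\sigma\le1$. Take $J=1$ and $W_1=Q_1=\{0\}$. Since $L\le\sigma^{-d}$, (a) holds with $\Lambda=C\sigma^{-d}$. Constant functions give (b) with $D=1$.

*The rank condition in classes (A) and (P).* On a ball $U\subset O$, choose a minor $F$ of $D\mathcal G$ of maximal order among those not identically zero on $U$. It is analytic, and the rank is constant on $\{F\ne0\}$.

Let $e_1,e_2,\dots\in H$ have dense span in $\mathscr M$. At every point of $U$, some iterated derivative of $F$ along these vectors is nonzero. Thus $\{F=0\}$ is covered by countably many sets $\{F'=0,\ \partial_{e_i}F'\ne0\}$, where $F'$ is an iterated derivative of $F$. Each such set meets every line parallel to $e_i$ in a countable set, and so is $\mu$-null. After shrinking $O$, we may therefore assume that the rank is locally constant.

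*Part (a) in classes (S$_s$), (A) and (P).* Let $m_0\in O$ have rank $\rho_0$. Choose $\rho_0$ components $g$ of $\mathcal G$ and a $\rho_0$-dimensional subspace $W_0$ on which $Dg(m_0)$ is invertible. The range of the covariance operator is dense, so we can take $W_0$ inside it. Then $P_{W_0}$ is continuous.

On a small ball $U$ around $m_0$, the rank is $\rho_0$ and
$$|\mathcal G(m)-\mathcal G(\bar m)|\ge c\|m-\bar m\|_H\quad\text{if }m-\bar m\in W_0,\tag{4}$$
$$|\mathcal G(m)-\mathcal G(\bar m)|\le C|g(m)-g(\bar m)|.\tag{5}$$
Inequality (4) follows from continuity of $Dg$. For (5), use $(g(m),\,m-P_{W_0}m)$ as local $C^1$ coordinates. Since $\ker D\mathcal G=\ker Dg$, the map $\mathcal G$ does not depend on the second coordinate.

Apply (F1) to the image of $\mu|_U$ under $g$, and use (5). Countably many such balls cover $O$. So, for almost every $m$, the measure in (3) is at least $c(m)\,\sigma^{\operatorname{rank}D\mathcal G(m)}$ for all $\sigma\le1$, with $c(m)>0$. Choose $K\subset O$ on which $c(m)$ is bounded below.

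Cover $K$ by finitely many of the balls, and partition it so that each $E_j$ lies in one ball. Let $W_j$, of dimension $\rho_j$, be the subspace of that ball. Refining the partition makes the cubes $Q_j$ as small as we wish.

By (4), the set of $w$ that contribute to $\Lambda_j(z,y)$ has diameter at most $C\sigma$. Its $\pi_j$-measure is thus at most $C\sigma^{\rho_j}$. If it is nonempty, (3) gives $\gamma(y)\ge c\sigma^{\rho_j-d}$. Hence (a) holds with $\Lambda$ independent of $\sigma$.

*Part (b).* In class (S$_s$), $D^s\mathcal G$ is bounded on the $\tau$-neighborhood of $K$ for some $\tau>0$. Take cubes of diameter at most $\tau/2$ in $\mathscr M$. Piecewise polynomials of degree less than $s$, on a grid of mesh $c\sigma^{1/s}$, give (b) with $D\le C\sigma^{-\rho/s}$.

In class (A), compactness gives $\tau$ and $M$ such that $\mathcal G$ extends holomorphically, with bound $M$, to the complex ball of radius $\tau$ around each point of $K$. Take cubes of diameter at most $\tau/2$. The Taylor polynomial of degree $n$ at a point of $(Q_j+z)\cap K$ has error at most $M2^{-n}$ on $Q_j+z$. Polynomials of degree $C\log(e/\sigma)$ thus give (b) with $D\le C\log^\rho(e/\sigma)$.

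In class (P), polynomials of degree at most $\deg\mathcal G$ are exact. ∎

### A.2. A uniform bound over subspaces

Let $W=W_1+\dots+W_J$. For a finite-dimensional $V\supset W$, put $a_y(V)=1-\ell^y(V)$ and take $m,m'$ as in (1).

Fix $j$. Since $W_j\subset V$, we can write $m=w+z$ and $m'=w+z'$ with $w=P_jm$. The variable $w\sim\pi_j$ is independent of $(z,z')$. The joint law of $(z,z')$ depends on $V$, but the law of $z$ does not. Define
$$a^j_y(V)=\frac1{\gamma(y)}\,\mathbb E\Big[\mathbf 1_{\Gamma_j}(m,y)\,\mathbf 1_{Z_j}(z')\sqrt{L(m,y)L(m',y)}\Big].$$

*Truncation.* Let $\beta(y)=\mu^y\{m:(m,y)\notin\bigcup_j\Gamma_j\}$, so that $\mathbb E_\gamma\beta\le\delta^2$. If $(m,y)\in\Gamma_j$ and $m'\in K$, then $z'\in Z_j$. A pair omitted from $\sum_ja^j_y$ therefore has $(m,y)\notin\bigcup_j\Gamma_j$ or $m'\notin K$. Applying Cauchy–Schwarz in (1) to each of these two events gives
$$0\le a_y(V)-\sum_ja^j_y(V)\le2\sqrt{\beta(y)}.\tag{6}$$

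*Mixture representation.* Fix $y_1,\dots,y_N$ and signs $\epsilon_i$. Given $z$, draw independent points $w_i\in Q_j$ with laws proportional to
$$\mathbf 1_{\Gamma_j}(w+z,y_i)\,L(w+z,y_i)\,\pi_j(dw).$$
If this measure vanishes, let $w_i$ be the center of $Q_j$. Put
$$\omega_i=\Lambda_j(z,y_i)\exp\Big(\frac{|y_i-\mathcal G(w_i+z)|^2}{4\sigma^2}\Big)\le e^{R^2/4}\Lambda_j(z,y_i).$$
Then
$$\sum_i\epsilon_ia^j_{y_i}(V)=\mathbb E_{z,z',w}\Big[\mathbf 1_{Z_j}(z')\sum_i\epsilon_i\omega_i\exp\Big(-\frac{|y_i-\mathcal G(w_i+z')|^2}{4\sigma^2}\Big)\Big].$$

For $z'\in Z_j$, replace $\mathcal G(\cdot+z')$ by the function $q$ from Lemma A.1(b). Since $t\mapsto e^{-t^2/4}$ is 1-Lipschitz, the inner sum changes by at most $\delta'\sum_i\omega_i$.

The function $\exp(-|y-q(w)|^2/4\sigma^2)$ is an average, over $t\ge0$, of the indicators of the sets
$$\{(w,y):|y-q(w)|^2-t\le0\}.$$
Let $\mathscr A_j$ be the class of all these sets. Their defining functions lie in a linear space of dimension at most $(d+2)D$. We obtain
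$$\sup_{V\supset W}\sum_i\epsilon_ia^j_{y_i}(V)\le\mathbb E_{z,w}\Big[\delta'\sum_i\omega_i+\sup_{S\in\mathscr A_j}\Big|\sum_i\epsilon_i\omega_i\mathbf 1_S(w_i,y_i)\Big|\Big],\tag{7}$$
because the right side involves neither $z'$ nor $V$.

*Symmetrization.* Now let the $y_i\sim\gamma$ and the signs be independent, and independent of $z$. Then $\mathbb E\Lambda_j(z,y_i)=\mathbb P(\Gamma_j)$, where $\mathbb P$ is the joint law of parameter and data. Consequently
$$\mathbb E\omega_i\le e^{R^2/4}\,\mathbb P(\Gamma_j),\qquad\mathbb E\omega_i^2\le e^{R^2/2}\Lambda.$$
Symmetrization, (7) and (F2) give
$$\mathbb E\sup_{V\supset W}\Big[\frac1N\sum_ia^j_{y_i}(V)-\mathbb E_\gamma a^j_y(V)\Big]\le2\delta\,\mathbb P(\Gamma_j)+C\sqrt{\frac{\Lambda D}N}.$$
Summing over $j$ and using (6),
$$\mathbb E\sup_{V\supset W}\Big[\mathcal E(V)-\frac1N\sum_i\ell^{y_i}(V)\Big]\le4\delta+C\sqrt{\frac{\Pi(\sigma)}N}.\tag{8}$$

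*Conclusion.* For $N\ge C\,\Pi(\sigma)$ with a larger $C$, the right side of (8) is at most $\varepsilon$. Since $V_{y_i}\subset\widehat V$, we have $\ell^{y_i}(\widehat V)\le\ell^{y_i}(V_{y_i})$, and the latter has expectation $\mathcal E(V_\bullet)$. This proves the first claim. The second follows from $\dim\widehat V\le\dim W+Nr$. ∎

## Appendix B. Proof of Theorem 3.3

### B.1. A displaced sensor: parts (a) and (b)

Let $m=(w,\xi)$, where $w\sim\mathcal N(0,\mathrm{Id}_d)$ is independent of the periodic Gaussian field
$$\xi(t)=\sum_{\alpha\in\{1,2,\dots\}^d}a_\alpha\big(\xi_\alpha\cos(\alpha\cdot t)+\bar\xi_\alpha\sin(\alpha\cdot t)\big).$$
The coefficients $\xi_\alpha,\bar\xi_\alpha$ are independent standard normals. Let $\theta>0$ be small.

- For (a), take $a_\alpha=\theta e^{-|\alpha|_1}$. The series converges almost surely in the supremum norm on the complex strip $\max_i|\operatorname{Im}t_i|<1/2$.
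- For (b), take $a_\alpha=\theta|\alpha|_1^{-s'-d/2}$. The series converges almost surely in $C^s$, by Gaussian moment bounds and Sobolev embedding.

The space of fields is the closed span of the modes in the corresponding norm.

Let $b=\|\nabla\xi\|_\infty$, the supremum being over real arguments. If $b<1/2$, define $\mathcal G(m)$ as the unique solution $t$ of
$$t=w+\xi(t)e_1.$$
Otherwise put $\mathcal G(m)=w$. For all but countably many $\theta$, the open set $O=\{b\ne1/2\}$ has full measure. The evaluation $(t,\xi)\mapsto\xi(t)$ is analytic in case (a) and $C^s$ in case (b). By the implicit function theorem, so is $\mathcal G$ on $O$. Its derivative in $w$ is invertible, so the rank is $d$.

*Adapted subspaces.* Let $\kappa_t\in H$ represent the functional $\xi\mapsto\xi(t)$, and let $V_y=\mathbb R^d\oplus\operatorname{span}\{\kappa_y\}$. The function
$$\tilde L(m,y)=\varphi_\sigma(y-w-\xi(y)e_1)$$
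depends on $m$ only through $P_{V_y}m$. It integrates to one against $\mu\otimes dy$, because the law of $\xi(y)$ does not depend on $y$.

If $b<1/2$ and $y=\mathcal G(m)+\sigma\eta$, then $|y-w-\xi(y)e_1|\le(1+b)\sigma|\eta|$. Hence
$$\iint\sqrt{L\tilde L}\,d\mu\,dy\ \ge\ \mathbb E\Big[\mathbf 1_{b<1/2}\exp\big(-\tfrac14((1+b)^2-1)|\eta|^2\big)\Big].$$
The right side does not depend on $\sigma$ and tends to one as $\theta\to0$. By Proposition 2.1(i), we can fix $\theta$ so that $A_{d+1}\le\varepsilon$ and $\mathbb P(b\ge1/2)\le\varepsilon/4$.

*Fixed subspaces.* A subspace of dimension $k$ is contained in some $V=\mathbb R^d\oplus V'$ with $\dim V'\le k$. In (1) we then have $m'=(w,\xi')$. The field $\zeta=\xi-\xi'$ is centered Gaussian, with $\operatorname{Var}\zeta(t)=2\operatorname{dist}(\kappa_t,V')^2$.

Suppose both fields have gradient norm below $1/2$, and let $t=\mathcal G(m)$ and $t'=\mathcal G(m')$. Then
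$$|\zeta(t)|\le|\xi(t)-\xi'(t')|+|\xi'(t')-\xi'(t)|\le\tfrac32|t-t'|.$$
Given the fields, $t$ modulo $2\pi$ has density at most $C_d$ with respect to the normalized measure $dt$ on the torus. This holds because $t\mapsto t-\xi(t)e_1$ is a diffeomorphism of the torus with Jacobian at most $3/2$. So (1) gives
$$1-\mathcal E(V)\le\frac\varepsilon2+C_d\int\mathbb E\,e^{-\zeta(t)^2/18\sigma^2}\,dt=\frac\varepsilon2+C_d\int\Big(1+\frac{2\operatorname{dist}(\kappa_t,V')^2}{9\sigma^2}\Big)^{-1/2}dt.$$

Keep the $M=n^d$ frequencies in $\{1,\dots,n\}^d$, and let $a$ be their smallest amplitude. The unit vectors
$$u_t=M^{-1/2}\big(\cos(\alpha\cdot t),\sin(\alpha\cdot t)\big)_\alpha\in\mathbb R^{2M}$$
satisfy $\int u_tu_t^\top dt=\mathrm{Id}/2M$. Moreover $u_t=T\kappa_t$ for a linear map $T$ of norm at most $1/(a\sqrt M)$.

By Markov's inequality, $\operatorname{dist}(u_t,TV')^2\ge1/2$ outside a set of measure $k/M$. At such $t$ we have $\operatorname{dist}(\kappa_t,V')^2\ge a^2M/2$. Therefore
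$$1-\mathcal E(V)\le\frac\varepsilon2+C_d\Big(\frac kM+\frac{3\sigma}{a\sqrt M}\Big).$$

In case (a), take $n=\lfloor\log(1/\sigma)/2d\rfloor$, so that $a\ge\theta\sqrt\sigma$. In case (b), $a\sqrt M\ge c\,n^{-s'}$, and we take $n=\lfloor c'\sigma^{-1/s'}\rfloor$ with $c'$ small. In both cases the right side is at most $\varepsilon$ for small $\sigma$ and $k\le cM$. ∎

### B.2. A smooth decision tree: part (c)

Consider the rooted tree in which each node has one child for each vector in $\{\pm1\}^d$. Attach an independent $m_v\sim\mathcal N(0,\mathrm{Id}_d)$ to each node $v$, and let $|v|$ be its depth. Let $\mathscr M$ be the space of families with $|m_v|_\infty/(1+|v|)\to0$, under the corresponding supremum norm. It carries the prior by the Borel–Cantelli lemma, and $H=\ell^2$.

Start at the root, and move from $v$ to the child labeled $\operatorname{sign}(m_v)$. The steps $s_1,s_2,\dots$ are independent and uniform on $\{\pm1\}^d$. So $\mathcal G^0=\sum_{i\ge1}2^{-i}s_i$ is uniform on $[-1,1]^d$.

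*Smoothing.* Let $\chi:\mathbb R\to[0,1]$ be smooth, with $\chi(t)+\chi(-t)=1$ and $\chi=1$ on $[1,\infty)$. Consider the randomized walk whose $i$th step, taken from $v$, equals $s$ with probability $\prod_{l\le d}\chi(s^{(l)}m_v^{(l)}i^2/\theta)$. Let $\mathcal G$ be the sum over $i$ of $2^{-i}$ times the mean of its $i$th step.

In the $j$th derivative of the $i$th mean, the Leibniz rule produces at most $(id)^j$ terms. Sum each term over paths, starting from the last step. An undifferentiated factor sums to one, and a factor differentiated $j'$ times contributes at most $C(i^3/\theta)^{j'}$. The derivative therefore has norm at most $C_j\,i^{4j}$. Hence $\mathcal G$ is $C^\infty$ with bounded derivatives.

We have $\mathcal G=\mathcal G^0$ unless, for some $i$, a coordinate read by the original walk at step $i$ has modulus below $\theta/i^2$. This has probability at most $2d\theta$. The square roots of the two likelihoods thus differ by at most $2\sqrt{d\theta}$ in $L^2(\mu\otimes dy)$, for every $\sigma$. By Proposition 2.1(i), it suffices to prove the claim for $\mathcal G^0$ with arbitrary $\varepsilon$. Below, $\delta$ is small and $R$ is large, depending on $\varepsilon$ and $d$.

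*Adapted subspaces.* Choose $n$ with $2^{-n}\le\delta\sigma<2^{1-n}$, and let $\mathcal G^n=\sum_{i\le n}2^{-i}s_i$. The function
$$\sqrt{\varphi_\sigma(y-\mathcal G^n(m))}\ \mathbf 1\{|y-\mathcal G^n(m)|\le R\sigma\}$$
is within $\delta\sqrt d/2+\mathbb P(|\eta|>R)^{1/2}$ of the square root of the likelihood of $\mathcal G^0$.

For fixed $y$, it depends only on the coordinates along the paths to those depth-$n$ nodes whose value lies within $R\sigma$ of $y$. There are at most $(2R/\delta+1)^d$ such nodes. So $A_r\le\varepsilon$ for some $r\le C\log(1/\sigma)$.

*Fixed subspaces.* Let $\dim V\le k$, and now let $n$ be the largest integer with $2^{-n}\ge R\sigma/\delta$. With probability at least $1-d\delta$, the point $\mathcal G^0(m)$ is farther than $R\sigma$ from the boundary of its depth-$n$ dyadic cube. By (1),
$$1-\mathcal E(V)\le e^{-R^2/8}+d\delta+\mathbb P(m\text{ and }m'\text{ reach the same node of depth }n).$$

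Condition on $m$ reaching $v$. Its coordinates remain independent, and $nd$ of them become half-normal. For a coordinate vector $e$,
$$m'_e-\tilde m_e=\langle P_Ve,\,m-\tilde m\rangle,$$
and this has conditional second moment at most $(2+nd)\|P_Ve\|_H^2$.

Let $S(v)$ be the set of $ld$ coordinates read in the last $l$ steps towards $v$. If $m'$ reaches $v$, its signs on $S(v)$ are prescribed. The independent point $\tilde m$ has these signs with probability $2^{-ld}$. For any $\tau>0$, the signs of $m'_e$ and $\tilde m_e$ agree unless $|\tilde m_e|\le\tau$ or $|m'_e-\tilde m_e|\ge\tau$. So $m'$ reaches $v$ with conditional probability at most
$$2^{-ld}+ld\tau+(2+nd)\,\tau^{-2}\sum_{e\in S(v)}\|P_Ve\|_H^2.$$

For uniform $v$, each coordinate belongs to $S(v)$ with probability at most $2^{-d(n-l)}$. Since $\sum_e\|P_Ve\|_H^2\le k$, the last sum has mean at most $2^{-d(n-l)}k$. Choose $l$ large and then $\tau$ small. This gives $1-\mathcal E(V)\le\varepsilon$ whenever $k\le c\,2^{dn}/n$, as claimed. ∎

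## Appendix C. Proof of Theorem 4.1

(a) The map $t\mapsto\sqrt{\varphi_\sigma(\cdot-t)}\in L^2(\mathbb R^d)$ has bounded derivatives of every order. Divide $[-T,T]^d$ into cubes of side $1/T$, use Taylor polynomials of degree less than $q$ on each, and use zero outside. Substituting $t=\mathcal G(m)$ gives
$$u(m,y)=\sum_{j\le n}a_j(m)c_j(y),\qquad n\le CT^{2d},$$
with
$$\|\sqrt L-u\|^2\le CT^{-2q}+\mu\{|\mathcal G|>T\}\le CT^{-2q}.$$

For every $V$, the function $\Delta_V(y)=\operatorname{dist}(u(\cdot,y),L^2_V)^2$ is a linear combination of the products $c_ic_j$.

The Richter–Tchakaloff theorem [15] states that the integrals of $N$ integrable functions can be reproduced by a positive measure with at most $N$ atoms. Given a rule of rank $r$, apply it to the products $c_ic_j$ and to $y\mapsto\Delta_{V_y}(y)$. This gives at most $n^2+1$ nodes $y_i$ with weights $\omega_i>0$. For $V=\sum_iV_{y_i}$,
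$$\int\Delta_V\,dy=\sum_i\omega_i\Delta_V(y_i)\le\sum_i\omega_i\Delta_{V_{y_i}}(y_i)=\int\Delta_{V_y}(y)\,dy.$$

By Proposition 2.1(i), $\sqrt{\mathcal E(V)}\le\sqrt{\mathcal E(V_\bullet)}+CT^{-q}$, while $\dim V\le CT^{4d}r$. Since $q$ is arbitrary, the stated inequality follows. To compare exponents, take $N=\lfloor k^\delta\rfloor$ and $r=\lfloor k^{1-\delta}\rfloor$ with $\delta$ small and $b$ large.

(b) Fix $s>1$ and $V$ with $\dim V\le k$. Put $X=\mathcal G(m)-\mathcal G(m')$. By (1), $\mathbb E\min\{1,|X|^2/\sigma^2\}\le9\mathcal E(V)$. Hölder's inequality on $\{|X|>\sigma\}$ then gives $\mathbb E|X|^2\le C\,\mathcal E(V)^{1-1/s}$, with $C$ independent of $V$.

Let $v=\mathcal G-\mathbb E[\mathcal G\mid P_Vm]$, so that $\|v\|_2^2=\frac12\mathbb E|X|^2$. This conditional expectation preserves each Wiener chaos, so the chaos components satisfy $\|v_j\|_2\le\|\mathcal G_j\|_2$. The derivatives of $v$ and $\mathcal G$ agree on $V^\perp$. By Ky Fan's principle and Hölder's inequality,
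$$\sigma^2\sum_{j>k}\lambda_j\le\mathbb E\|D_Hv\|_{\rm HS}^2=\sum_jj\|v_j\|_2^2\le\|v\|_2^{2(1-1/s)}\Big(\sum_jj^s\|\mathcal G_j\|_2^2\Big)^{1/s}.$$
Thus $\sum_{j>k}\lambda_j\le C_sB_k^{(1-1/s)^2}$. Let $s\to\infty$ and combine with (2). ∎

## Appendix D. Proofs of Theorem 4.2 and Proposition 4.3

We whiten the prior and absorb $\sigma$ into $\mathcal G$, so that $\mu=\mathcal N(0,\mathrm{Id}_n)$ and $\sigma=1$.

Let $F$ be a polynomial of degree at most $p$ in standard Gaussian variables, with values in a Euclidean space. Hypercontractivity and the Hermite expansion give
$$\|F\|_4\le3^{p/2}\|F\|_2,\qquad\mathbb E\|D^jF\|_{\rm HS}^2\le p^j\,\mathbb E|F|^2.\tag{9}$$
We also use the Maurey–Pisier inequality (see [16]): for locally Lipschitz real $F$ and $q\ge2$,
$$\|F-\mathbb EF\|_q\le C\sqrt q\,\|\nabla F\|_q.\tag{10}$$

### D.1. Proof of Theorem 4.2

The first inequality follows from (2) and $\mathcal E\le1$. For the second, fix a rule of rank $r$ with error $\mathcal E$. All constants below depend only on $p$.

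The score $s=D\mathcal G(m)^\top\eta$ is a polynomial of degree at most $p$ in $(m,\eta)$, and $\mathbb E\,ss^\top=\mathcal H_A$.

*Step 1: the score is close to the adapted subspace.* Let $\pi$ be a standard Gaussian measure. Let $f$ be a probability density with respect to $\pi$ whose logarithm is a polynomial of degree at most $2p$. With $h=1-(\mathbb E_\pi\sqrt f)^2$, we claim that
$$\mathbb E_\pi\big[f\min\{1,|\nabla\log f|^2\}\big]\le Ch.\tag{11}$$

We have $\mathbb E_\pi(\sqrt f-1)^2\le2h$. By (9) and the Paley–Zygmund inequality, $|\log f|\ge\frac12\|\log f\|_2$ with probability at least some $c_0>0$. Choose $t$ with $2/t^2<c_0$. If $t\sqrt h>1/2$, then (11) is trivial.

Otherwise, by Chebyshev's inequality, the event above meets $\{|\sqrt f-1|\le t\sqrt h\}$. On the latter event $|\log f|\le4t\sqrt h$. Hence $\|\log f\|_2\le8t\sqrt h$, and (9) gives $\mathbb E_\pi|\nabla\log f|^2\le Ch$. Now (11) follows from $f\le2+2(\sqrt f-1)^2$.

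Apply (11) to the law of $m-P_{V_y}m$ given $y$ and $P_{V_y}m$. The gradient of its log-density relative to the Gaussian is the projection of $s$ onto $V_y^\perp$. The posterior mean of $h$ is $1-\mathbb E_\mu\big(\mathbb E[\sqrt{f_y}\mid P_{V_y}m]\big)^2=\ell^y(V_y)$. Therefore
$$\mathbb E\min\{1,\operatorname{dist}(s,V_y)^2\}\le C_1\mathcal E.\tag{12}$$

*Step 2: truncated whitening.* Put $\delta=9^{-p}/8$. The theorem is trivial if $C_1\mathcal E>\delta$, if $k\ge n$, or if $\lambda_k=0$. Otherwise let
$$\lambda=\lambda_k,\qquad T=\sum_{j>k}\lambda_j,\qquad q=4(1+I)/\delta.$$

Let $S$ multiply the $j$th eigenvector of $\mathcal H_A$ by $\sqrt{\lambda/\lambda_j}$ for $j\le k$, and fix the other eigenvectors. Then $\|S\|\le1$, and $Z=Ss$ satisfies
$$\mathbb E\,ZZ^\top\preceq\lambda\,\mathrm{Id},\qquad\mathbb E|Z|^2=k\lambda+T.$$
If $\widetilde P_y$ is the orthogonal projection onto $SV_y$, then $|Z|^2\le|\widetilde P_yZ|^2+\operatorname{dist}(s,V_y)^2$.

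Define the event
$$\Omega=\{\operatorname{dist}(s,V_y)\le1\}\cap\{f_y(m)\le e^{q/4}\}.$$
Under the joint law, $\mathbb E(\log f_y(m))_+\le I+1/e$. Markov's inequality and (12) give $\mathbb P(\Omega^c)\le2\delta$. By (9),
$$\mathbb E\big[|Z|^2\mathbf 1_{\Omega^c}\big]\le3^p\sqrt{2\delta}\,\mathbb E|Z|^2=\tfrac12\mathbb E|Z|^2.$$
It follows that
$$\tfrac12(k\lambda+T)\le\mathbb E\big[|\widetilde P_yZ|^2\mathbf 1_\Omega\big]+C_1\mathcal E.\tag{13}$$

*Step 3: adaptation captures little of $Z$.* For fixed $y$, let $Y(x)=\widetilde P_yS\,D\mathcal G(x)^\top$. This is a matrix polynomial of degree at most $p-1$. For $x\sim\mu$ and unit vectors $u,v$,
$$\mathbb E\|Y\|_{\rm HS}^2\le r\lambda,\qquad\mathbb E(v^\top Yu)^2\le\lambda.$$

Let $N_j(x)$ be the supremum of $D^j(v^\top Yu)(x)[h_1,\dots,h_j]$ over unit vectors $u,v,h_1,\dots,h_j$. Then $|\nabla N_j|\le N_{j+1}$ almost everywhere. By (9), $\mathbb EN_j\le C\sqrt{r\lambda}$, and the constant $N_{p-1}$ is at most $C\sqrt\lambda$. Iterating (10) yields
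$$\|N_0\|_{L^q(\mu)}^2\le C\lambda\,q^{p-2}(r+q).$$

This bound transfers to the posterior, since
$$\int N_0^4\,\mathbf 1_{f_y\le e^{q/4}}\,d\mu^y\le\Big(e^{q/4}\int N_0^q\,d\mu\Big)^{4/q}=e\,\|N_0\|_{L^q(\mu)}^4.$$
We have $|\widetilde P_yZ|\le N_0(m)|\eta|$ and $\mathbb E|\eta|^4\le3d^2$. Cauchy–Schwarz gives
$$\mathbb E\big[|\widetilde P_yZ|^2\mathbf 1_\Omega\big]\le C\lambda\,d\,(1+I)^{p-2}(r+1+I).$$

For $C_p$ large enough, this is at most $k\lambda/2$. Then (13) gives $T\le2C_1\mathcal E$. Taking the infimum over rules completes the proof. ∎

### D.2. Proof of Proposition 4.3

Set
$$d'=d-(p-2)a,\qquad b=\lfloor(r-(p-2)a)/2\rfloor,\qquad M=d'b\,a^{p-2}\ge d\,r\,a^{p-2}/4.$$
Let $m=(w,z,X)$ be standard Gaussian, where $w=(w_1,\dots,w_{p-2})\in(\mathbb R^a)^{p-2}$, $z\in\mathbb R^b$, and $X\in\mathbb R^{d'}\otimes\mathbb R^b\otimes(\mathbb R^a)^{\otimes(p-2)}$. Write $h(w)=w_1\otimes\dots\otimes w_{p-2}$, with $h=1$ if $p=2$. Define
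$$g_j(m)=M^{-1/2}\langle X,\,e_j\otimes z\otimes h(w)\rangle\quad(j\le d'),\qquad\mathcal G=(w/\tau,\ \theta g).$$
Split $y=(y',y'')$ accordingly. Since $\mathbb E|g|^2=1$,
$$I\le\tfrac12(p-2)a\log(1+\tau^{-2})+\tfrac12\theta^2.$$

Let $L_0$ and $\mathbb E_0$ denote the likelihood and the joint expectation at $\theta=0$. As $\theta\to0$ with everything else fixed,
$$\sqrt L=\sqrt{L_0}\,\big(1+\tfrac\theta2\,y''\cdot g\big)+O(\theta^2)\quad\text{in }L^2(\mu\otimes dy).$$
Suppose that every $V_y$ contains the $w$ coordinates. Proposition 2.1(i) then gives, uniformly over such rules,
$$\mathcal E(V_\bullet)=\tfrac{\theta^2}4\,\mathbb E_0\operatorname{Var}_0\big(y''\cdot g\mid y,P_{V_y}m\big)+O(\theta^3).\tag{14}$$

*Adapted subspaces.* Let $\hat w=\mathbb E_0[w\mid y']$. Let $V_y$ be spanned by the $w$ and $z$ coordinates and the $b$ tensors $y''\otimes e_i\otimes h(\hat w)$. Its dimension is at most $r$. Replacing $w$ by $\hat w$ in $y''\cdot g$ gives a function of $(y,P_{V_y}m)$. So the mean variance in (14) is at most
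$$a^{-(p-2)}\,\mathbb E_0|h(w)-h(\hat w)|^2=1-(1+\tau^2)^{-(p-2)}\le p\tau^2.$$

*Fixed subspaces.* A subspace of dimension $k\le M/2$ lies in the sum of the $w$ and $z$ coordinates and a subspace $V'$ of tensors with $\dim V'\le k$. We have $y''\cdot g=\langle X,u\rangle$, where $u=M^{-1/2}y''\otimes z\otimes h(w)$ satisfies $\mathbb E_0\,uu^\top=\mathrm{Id}/M$. The mean variance in (14) thus equals $1-\dim V'/M\ge1/2$.

Choose $\tau^2=\varepsilon/4p$ and then $\theta\le1$ sufficiently small. This gives $A_r<\varepsilon B_k$ and $I\le Ca$. ∎
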